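# A Short Proof of the Generalization Bound for Marginal Product Basis Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images and other functional data on multidimensional domains can be represented by a small number of separable functions learned from the sample. Consagra, Venkataraman and Qiu (2021) bounded the error of such a basis on a new observation by the sum of an eigenvalue tail, a tensor approximation error, a truncation bias and a sampling error. Their proof passes through identifiability, consistency and a convergence rate for the coefficients of the basis. We prove the same bound directly from Pythagoras' theorem, the Cauchy–Schwarz inequality and the variance of a sample mean. Their assumptions on eigenvalue decay, higher moments and tensor rank are not needed. When the process has a finite fourth moment, the sampling term has an explicit constant that does not depend on the marginal ranks.

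*Keywords:* functional data; separable basis; tensor decomposition; reconstruction error

## 1 Introduction

Many analyses of a functional sample $U_1,\dots,U_N$ begin by replacing each function with its projection onto a space of low dimension $K$. In mean square, the best such space is spanned by the leading eigenfunctions of the covariance. On a $D$-dimensional domain these are expensive to estimate, since the covariance is a function of $2D$ variables.

Consagra et al. (2021), hereafter CVQ, proposed to fit $K$ multiplicatively separable functions instead, which they call a *marginal product basis* (MPB). Their main theoretical result, Theorem 2.1, bounds what is lost relative to the eigenfunctions. Their proof, the only one we know of, treats the factor matrices of the basis as an M-estimator. It uses a Kruskal-type condition for uniqueness, a Vapnik–Chervonenkis argument for consistency, and a Lipschitz envelope together with a general rate theorem. The rate is then transferred from the factors to the projection.

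For principal component analysis there is a more direct route, because the reconstruction error is an affine function of the projection (Shawe-Taylor et al., 2005; Blanchard et al., 2007). The closest argument to ours is that of Reiß and Wahl (2020, Proposition 2.2), who bound the excess risk by $\sqrt{2K}$ times the Hilbert–Schmidt error of the sample covariance. Vu and Lei (2013) use the same linearity for subspaces under sparsity constraints. Bounds for other constrained dictionaries, based on Gaussian averages or covering numbers, are given by Maurer and Pontil (2010) and Gribonval et al. (2015).

In this paper we compare the fitted MPB with a single competitor, read off from a low-rank approximation to the coefficient tensor of the eigenfunctions. The correspondence between bases and tensors, and the expansion of the risk in eigenfunctions, come from CVQ. The comparison is the argument of Reiß and Wahl, which we reproduce in full. Our contribution is to show that these give the whole theorem, including the case of an infinite fourth moment, without any study of the factor matrices.

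Section 2 gives the model and the theorem, and Section 3 discusses its scope. The complete proof is in Section S1 of the Supplementary Material. Section S2, which the proof does not use, comments on moment conditions.

## 2 Marginal Product Representations

### 2.1 Background and Notation

Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_D$ be a product of compact subsets of Euclidean spaces, and let $U$ be a random element of $\mathcal H=\mathbb L^2(\mathcal M)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $\mathbb L^2$ inner product and norm, both on $\mathcal M$ and on $\mathcal M\times\mathcal M$. We set $(u\otimes u)(\boldsymbol x,\boldsymbol y)=u(\boldsymbol x)u(\boldsymbol y)$.

**Assumption 1.** $U$ is centered and mean-square continuous, and $\mathbb E\|U\|^2<\infty$.

The covariance $C=\mathbb E[U\otimes U]$ then has orthonormal eigenfunctions $\psi_k$ and summable eigenvalues $\rho_1\ge\rho_2\ge\dots\ge0$. The Karhunen–Loève expansion

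$$U=\sum_{k\ge1}Z_k\psi_k,\qquad \mathbb E[Z_jZ_k]=\rho_k\,\mathbb I\{j=k\},$$

converges in mean square (Hsing and Eubank, 2015).

For marginal ranks $\boldsymbol m=(m_1,\dots,m_D)$, let $\boldsymbol\phi_d=(\phi_{d,1},\dots,\phi_{d,m_d})'$ consist of the first $m_d$ members of a basis of $\mathbb L^2(\mathcal M_d)$. The products $\prod_d\phi_{d,j_d}(x_d)$ form a basis of a subspace $\mathcal H_{\boldsymbol m}$, so each function in $\mathcal H_{\boldsymbol m}$ has a *coefficient tensor* in $\mathbb R^{m_1\times\dots\times m_D}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal H_{\boldsymbol m}$, and let $w(\boldsymbol m)>0$ be the convergence rate of this tensor product basis. CVQ define the rate by requiring $\|f-\Pi f\|=O(w(\boldsymbol m))$ for every $f\in\mathcal H$. We use only

$$\|\psi_k-\Pi\psi_k\|=O(w(\boldsymbol m)),\qquad k=1,\dots,K. \tag{1}$$

**Definition 2.1** (Marginal product basis). Let $\mathcal L_{\boldsymbol m}$ be the set of products $\prod_d\xi_d(x_d)$ in which each $\xi_d\in\operatorname{span}(\boldsymbol\phi_d)$ has unit norm. For $K\le\prod_dm_d$, let $\mathcal V_{K,\boldsymbol m}$ be the set of linearly independent $K$-tuples $\boldsymbol\zeta$ from $\mathcal L_{\boldsymbol m}$. With $P_{\boldsymbol\zeta}$ the orthogonal projection onto $\operatorname{span}(\boldsymbol\zeta)$, the *generalization error* of $\boldsymbol\zeta$ is

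$$L(\boldsymbol\zeta)=\mathbb E\|U-P_{\boldsymbol\zeta}U\|^2 .$$

**Definition 2.2** (Empirical optimal basis). Given independent copies $U_1,\dots,U_N$ of $U$, let $\breve{\boldsymbol\zeta}$ be any minimizer of $N^{-1}\sum_i\|U_i-P_{\boldsymbol\zeta}U_i\|^2$ over $\mathcal V_{K,\boldsymbol m}$.

In $L(\breve{\boldsymbol\zeta})$ the sample is held fixed and the expectation is over a new realization. We write $C_N=N^{-1}\sum_iU_i\otimes U_i$.

### 2.2 Approximation Bound

Let $\mathcal T\in\mathbb R^{m_1\times\dots\times m_D\times K}$ have slices $\mathcal T_1,\dots,\mathcal T_K$ along its last mode, and let $g_k\in\mathcal H_{\boldsymbol m}$ have coefficient tensor $\mathcal T_k$. With $\boldsymbol J_d$ the Gram matrix of $\boldsymbol\phi_d$ and $\times_d$ the mode-$d$ product, the weighted norm of CVQ is

$$\|\mathcal T\|_{\tilde F,C}^2:=\sum_{k=1}^K\rho_k\langle\mathcal T_k,\ \mathcal T_k\times_1\boldsymbol J_1\cdots\times_D\boldsymbol J_D\rangle_F=\sum_{k=1}^K\rho_k\|g_k\|^2. \tag{2}$$

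The second equality is the expansion of $\|g_k\|^2$ in the product basis.

Let $\mathcal A^{(K)}$ be the tensor whose slices are the coefficient tensors of $\Pi\psi_1,\dots,\Pi\psi_K$. Define

$$\Delta=\inf_{\mathcal T}\|\mathcal A^{(K)}-\mathcal T\|^2_{\tilde F,C},\qquad\text{over all }\ \mathcal T=\sum_{r=1}^K\boldsymbol c_{1,r}\otimes\dots\otimes\boldsymbol c_{D,r}\otimes\boldsymbol b_r, \tag{3}$$

where $\boldsymbol c_{d,r}\in\mathbb R^{m_d}$ and $\boldsymbol b_r\in\mathbb R^K$. CVQ write this quantity as $\|\mathcal A^{(K)}-\widehat{\mathcal A}^{(K)}_K\|^2_{\tilde F,C}$, where $\widehat{\mathcal A}^{(K)}_K$ is the rank-$K$ canonical polyadic decomposition. We do not need the infimum to be attained.

**Theorem 2.1** (Generalization Error). *Under Assumption 1, every sample satisfies*

$$L(\breve{\boldsymbol\zeta})\le\sum_{k>K}\rho_k+\Delta+\sum_{k\le K}\rho_k\|\psi_k-\Pi\psi_k\|^2+\sqrt{2K}\,\|C_N-C\|. \tag{4}$$

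*Consequently,*

$$L(\breve{\boldsymbol\zeta})\le\sum_{k>K}\rho_k+\Delta+O(w(\boldsymbol m))+O_p(N^{-1/2}). \tag{5}$$

*If $\mathbb E\|U\|^4<\infty$, the last term of (5) can be chosen not to depend on $\boldsymbol m$ and to have mean square at most $2K\,\mathbb E\|U\|^4/N$.*

Inequality (5) is Theorem 2.1 of CVQ, without their Assumptions S2 (eigenvalue decay and moments of the $Z_k$) and S3 (tensor rank). As in their paper, $K$ is fixed and $O_p$ refers to $N\to\infty$ for a given $\boldsymbol m$. The $O$ term is nonrandom, and its constant depends on neither $\boldsymbol m$ nor $N$.

Inequality (4) is a finite-sample form of the same bound. Its four terms are the error of the eigenfunctions, the cost of separability, the truncation bias and the sampling error.

## 3 Discussion and Future Work

The generalization error depends on a basis only through its projection, and it does so affinely. Two bases can therefore be compared without showing that their coefficients are close, which is why identifiability plays no role. For the same reason, our argument does not address the convergence of the individual basis functions, a separate statement in the supplement of CVQ.

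Best low-rank tensor approximations can fail to exist (de Silva and Lim, 2008), so the minimum in Definition 2.2 need not be attained. The proof uses minimality only once, in (S.3). Any basis whose empirical error is within $\varepsilon$ of the infimum therefore satisfies (4) with $\varepsilon$ added, and satisfies (5) if $\varepsilon=O_p(N^{-1/2})$.

Like the original theorem, the result concerns fully observed functions. Noisy observations on a grid and roughness penalties are left for future work.

---

# SUPPLEMENTARY MATERIAL

## S1 Proof of Theorem 2.1

**A Competing Basis**

Take any $\mathcal T$ as in (3). Its $k$th slice is the coefficient tensor of

$$g_k=\sum_{r=1}^K\boldsymbol b_r(k)f_r,\qquad f_r(\boldsymbol x)=\prod_{d=1}^D\boldsymbol c_{d,r}'\boldsymbol\phi_d(x_d).$$

Choose a maximal linearly independent subset of the $f_r$ and rescale its members to lie in $\mathcal L_{\boldsymbol m}$. Since $\mathcal L_{\boldsymbol m}$ spans $\mathcal H_{\boldsymbol m}$, whose dimension is at least $K$, this subset extends to some $\boldsymbol\zeta\in\mathcal V_{K,\boldsymbol m}$. Every $g_k$ lies in $\operatorname{span}(\boldsymbol\zeta)\subseteq\mathcal H_{\boldsymbol m}$, so by Pythagoras' theorem

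$$\|\psi_k-P_{\boldsymbol\zeta}\psi_k\|^2\le\|\psi_k-g_k\|^2=\|\Pi\psi_k-g_k\|^2+\|\psi_k-\Pi\psi_k\|^2,\qquad k\le K.$$

For $k>K$ the left side is at most $1$. Because the $Z_k$ are uncorrelated, every orthogonal projection $P$ satisfies

$$\mathbb E\|U-PU\|^2=\sum_{k\ge1}\rho_k\|\psi_k-P\psi_k\|^2. \tag{S.1}$$

Taking $P=P_{\boldsymbol\zeta}$ and applying (2) to $\mathcal A^{(K)}-\mathcal T$ gives

$$L(\boldsymbol\zeta)\le\sum_{k>K}\rho_k+\|\mathcal A^{(K)}-\mathcal T\|_{\tilde F,C}^2+\sum_{k\le K}\rho_k\|\psi_k-\Pi\psi_k\|^2. \tag{S.2}$$

**Comparison with the Fitted Basis**

Let $e_1,\dots,e_K$ be an orthonormal basis of $\operatorname{span}(\boldsymbol\zeta)$ and put $p=\sum_je_j\otimes e_j$. Define $\breve p$ from $\breve{\boldsymbol\zeta}$ in the same way. The identity $\langle e\otimes e,u\otimes u\rangle=\langle e,u\rangle^2$ gives

$$\|u-P_{\boldsymbol\zeta}u\|^2=\|u\|^2-\langle p,u\otimes u\rangle,$$

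and likewise for $\breve{\boldsymbol\zeta}$. It also gives $\|p\|^2=\|\breve p\|^2=K$ and $\langle p,\breve p\rangle\ge0$, so $\|p-\breve p\|^2\le2K$.

The minimality of $\breve{\boldsymbol\zeta}$ now reads $\langle p-\breve p,C_N\rangle\le0$. By the Cauchy–Schwarz inequality,

$$L(\breve{\boldsymbol\zeta})-L(\boldsymbol\zeta)=\langle p-\breve p,C\rangle\le\langle p-\breve p,C-C_N\rangle\le\sqrt{2K}\,\|C_N-C\|. \tag{S.3}$$

Adding (S.2) and (S.3) and taking the infimum over $\mathcal T$ proves (4).

**The Remainder Terms**

Since $\|\psi_k-\Pi\psi_k\|\le1$, the third term of (4) is $O(w(\boldsymbol m))$ by (1). Write $R_N=\sqrt{2K}\|C_N-C\|$ for the fourth term.

The kernel $C_N-C$ is an average of $N$ independent centered copies of $U\otimes U$, and $\|U\otimes U\|=\|U\|^2$. If $\mathbb E\|U\|^4<\infty$, the cross terms in its squared norm have mean zero, so

$$\mathbb E\|C_N-C\|^2\le\mathbb E\|U\|^4/N. \tag{S.4}$$

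By Markov's inequality, this proves (5) in that case, together with the last assertion of the theorem.

In general, split $U\otimes U$ according to whether $\|U\|\le t$, as in the classical proof of the weak law of large numbers. Applying (S.4) to the bounded part and the triangle inequality to the rest gives

$$\mathbb E\|C_N-C\|\le t^2N^{-1/2}+2\,\mathbb E\big[\|U\|^2\,\mathbb I\{\|U\|>t\}\big].$$

Letting $N\to\infty$ and then $t\to\infty$ shows that $R_N\to0$ in probability. Now

$$R_N\le w(\boldsymbol m)+\max\{R_N-w(\boldsymbol m),\,0\}. \tag{S.5}$$

Since $w(\boldsymbol m)>0$, the last term equals zero with probability tending to one, and so it is $O_p(N^{-1/2})$. Substituting (S.5) into (4) proves (5). $\qquad\blacksquare$

## S2 Additional Remarks on Moment Conditions

**Why the General Case Is Included**

Assumption S2 of CVQ requires $\sum_k\sqrt{\rho_k}$, $\sum_k\mathbb E|Z_k|^3$ and $\sum_k\mathbb EZ_k^4$ to be finite. Their proof factors mixed moments of the $Z_k$ as for independent variables. Under independence,

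$$\mathbb E\|U\|^4\le\Big(\sum_k\rho_k\Big)^2+\sum_k\mathbb EZ_k^4<\infty,$$

and our proof ends at (S.4).

Independence is not among their stated hypotheses, and without it the fourth moment can be infinite. For an example, let $\psi_k$ be the tensor cosine basis on $[0,1]^D$, and divide the indices into consecutive blocks of sizes $2^j$, $j\ge1$. Take disjoint events $E_j$ of probability $2^{-10j}$, and independent symmetric signs $\epsilon_k$ that are also independent of these events. Set $Z_k=4^j\epsilon_k\mathbb I\{E_j\}$ for $k$ in block $j$. This block contributes $2^{-2j}$, $2^{-3j}$ and $2^{-j}$ to the three series, so all three converge. However, $\|U\|^4=2^{10j}$ on $E_j$, so $\mathbb E\|U\|^4=\infty$.

For such processes we do not claim that $R_N$ itself is $O_p(N^{-1/2})$. Inequality (5) holds because the truncation term absorbs $R_N$ in (S.5).

**The Exact Truncation Bias**

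Under the hypotheses of CVQ, this absorption costs no more than the actual truncation bias. Precisely, if each $\mathbb EZ_k^4$ is finite, then

$$L(\breve{\boldsymbol\zeta})\le\sum_{k>K}\rho_k+\Delta+\mathbb E\|U-\Pi U\|^2+O_p(N^{-1/2}).$$

Indeed, by (S.1), $\mathbb E\|U-\Pi U\|^2$ exceeds the third term of (4) by $s=\sum_{k>K}\rho_k\|\psi_k-\Pi\psi_k\|^2$. If $s>0$, use $s$ in place of $w(\boldsymbol m)$ in (S.5). If $s=0$, every $\psi_k$ with $k>K$ and $\rho_k>0$ lies in the finite-dimensional space $\mathcal H_{\boldsymbol m}$. The expansion of $U$ is then a finite sum, so $\mathbb E\|U\|^4<\infty$ and (S.4) applies.
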